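# Binary Datalog Rewritability of Disjunctive Datalog Programs Is Undecidable, Already for $\mathcal{ALC}$ Ontologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an instance query over an $\mathcal{ALC}$ ontology, it is decidable whether a datalog rewriting exists and whether a monadic one exists. If there is a rewriting at all, ternary predicates suffice. We show that the remaining case is undecidable: the existence of a rewriting with at most binary predicates is $\Sigma^0_2$-complete, and so is the existence of a rewriting that derives only quadratically many facts. Hardness holds for ontologies that are monadic disjunctive datalog programs and come with a ternary rewriting. Each hard instance either has a binary rewriting or forces every negation-free datalog rewriting to derive cubically many facts in the worst case. We also show that the size of smallest binary rewritings has no computable bound. Consequently, no sound procedure is complete for rewriting ontologies into weakly linear programs with unary disjunctive predicates and at most binary datalog predicates.

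## 1 Introduction

Disjunctive datalog lets a knowledge base state that one of several alternatives holds without saying which. The same ability separates ontology languages such as $\mathcal{ALC}$ from Horn languages such as OWL 2 RL, and it makes fact entailment coNP-hard in the size of the data.

A standard remedy is to rewrite the program or ontology into plain datalog and let a datalog engine materialise the consequences. Kaminski, Nenov and Cuenca Grau (2014) gave such a rewriting for *weakly linear* (WL) programs, together with an incomplete procedure for making programs WL. If the disjunctive predicates are unary, their rewriting introduces binary predicates and derives at most quadratically many auxiliary facts. They identify this quadratic growth as the reason why some queries were expensive in their experiments. For a user of a datalog engine, the degree of the polynomial thus matters as much as the existence of a rewriting.

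For $\mathcal{ALC}$, existence is well understood through a connection with constraint satisfaction problems (CSPs). Datalog rewritability is decidable (Bienvenu et al. 2014), and so is rewritability into monadic datalog (Feier, Kuusisto and Lutz 2019). By the collapse of the bounded width hierarchy (Barto 2016; Kozik 2016), a rewritable consistency check never needs more than binary predicates. A rewritable instance query never needs more than ternary ones.

We study the question that these results leave open: when can an ontology be rewritten at the quadratic cost achieved for WL programs? We show that no algorithm can tell. The picture for instance queries over $\mathcal{ALC}$ ontologies becomes the following.

| Arity of derived predicates | Facts derived from $m$ facts | Existence of a rewriting |
|---|---|---|
| at most 1 | $O(m)$ | decidable (known) |
| at most 2 | $O(m^2)$ | **$\Sigma^0_2$-complete (this paper)** |
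| at most 3 | $O(m^3)$ | decidable; the same as rewritability (known) |

The ontologies we construct define queries in monadic second-order logic, and they cannot enforce grids. The undecidability comes from the rewriting: the two arguments of a binary predicate behave like two heads moving along a path in the data.

In Section 3, we isolate a problem about such pairs of heads and prove it $\Sigma^0_2$-hard. It asks whether any two words taken from two regular languages can be read together, with bounded jumps, so that the heads always see compatible letters.

In Section 4, we translate this problem into disjunctive programs. If the jumps can be bounded, the program has a binary rewriting. Otherwise every datalog rewriting, of whatever arity, derives $\Omega(m^3)$ facts.

In Section 5, we draw the consequences for ontologies and for linearisation. In particular, binary rewritings cannot be computed even under the promise that they exist. Full proofs are given in the appendix.

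## 2 Preliminaries

We follow the conventions of Kaminski, Nenov and Cuenca Grau (2014). Rules are safe and contain no function symbols, negation or built-in predicates. The unary predicate $\top$ holds for all individuals, and the nullary predicate $\bot$ signals inconsistency. A *program* is a finite set of rules; it is *datalog* if no head is a disjunction. Predicates other than $\top$ that occur in heads are *IDB*, and the rest are *EDB*. A *dataset* is a finite set of facts and may mention IDB predicates.

Let $\mathcal P$ be a program or an ontology. A program $\Pi$ is a *rewriting of $\mathcal P$ w.r.t. a set $X$ of predicates* if the following holds for every dataset $\mathcal D$ over the signature of $\mathcal P$: the sets $\mathcal P\cup\mathcal D$ and $\Pi\cup\mathcal D$ are equisatisfiable and, when satisfiable, entail the same facts over $X$. We omit $X$ if it is the whole signature. Rewritings are datalog unless stated otherwise, and they may use fresh predicates and constants. Allowing the output predicates to be renamed would affect none of our arguments.

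A datalog program is *binary* (*ternary*) if its predicates have arity at most two (three). Let $\mathrm{mat}_\Pi(m)$ be the largest number of facts that $\Pi$ derives from a dataset over the signature of $\mathcal P$ with at most $m$ facts. We call $\Pi$ *subcubic* if $\mathrm{mat}_\Pi(m)$ is not $\Omega(m^3)$. Binary programs satisfy $\mathrm{mat}_\Pi(m)=O(m^2)$, but subcubic programs can have any arity.

A program is *simple* if its rules have the forms
$$A_1(x)\wedge\dots\wedge A_n(x)\to B_1(x)\vee\dots\vee B_l(x),$$
$$R(x,y)\wedge A(y)\to B(x),\qquad R(x,y)\wedge A(x)\to B(y),$$
where $\top$ may occur in bodies and the head of the first form may be $\bot$. These are the $\mathcal{ALC}$ axioms $A_1\sqcap\dots\sqcap A_n\sqsubseteq B_1\sqcup\dots\sqcup B_l$, $\exists R.A\sqsubseteq B$ and $A\sqsubseteq\forall R.B$.

For a simple program, $\mathrm{gr}(\mathcal P,\mathcal D)$ is the following set of propositional clauses. It contains the IDB facts of $\mathcal D$, and every rule instance whose EDB atoms hold in $\mathcal D$, with those atoms deleted and $\bot$ read as false. An IDB fact is entailed iff its negation is inconsistent with $\mathrm{gr}(\mathcal P,\mathcal D)$.

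## 3 Bounded Couplings of Regular Languages

Consider two heads, each reading its own word from left to right. They may rest only on compatible pairs of letters, and they may jump a bounded distance.

**Definition 1.** A *coupling system* $\mathcal S=(L_1,L_2,F)$ consists of regular languages $L_1,L_2$ of nonempty words over disjoint alphabets $\Sigma_1,\Sigma_2$, and a relation $F\subseteq\Sigma_1\times\Sigma_2$.

Let $\mathbf a=a_1\dots a_p\in L_1$ and $\mathbf b=b_1\dots b_q\in L_2$. A *cell* $(i,j)$ is *free* if $(a_i,b_j)\in F$. A *$d$-step* adds a number between $0$ and $d$ to each coordinate. A *$d$-coupling* of $\mathbf a$ and $\mathbf b$ is a sequence of $d$-steps from $(0,0)$ to $(p+1,q+1)$ whose intermediate cells are all free.

For $d\ge1$, the system is *$d$-bounded* if every pair in $L_1\times L_2$ has a $d$-coupling. It is *bounded* if it is $d$-bounded for some $d$. ◇

**Example 2.** Let $F=\{(0,\bar0),(1,\bar1)\}$ and $L_2=\bar0^+\bar1^+$. With $L_1=0^+1^+$ the system is $1$-bounded. With $L_1=0^+1^+0^+$ it is unbounded, since $0^d1^d0^d$ and $\bar0^d\bar1^d$ have no $d$-coupling. ◇

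The heads have no internal state, and the two words are chosen independently. Boundedness is nevertheless undecidable.

**Theorem 3.** *From a deterministic Turing machine $M$ one can compute a coupling system $\mathcal S_M$ with the following properties.*

1. *If $M$ halts on only finitely many inputs, then $\mathcal S_M$ is bounded.*
2. *If $\mathcal S_M$ is $d$-bounded, then every halting computation of $M$, written as a sequence of configurations, has fewer than $d$ symbols.*

Intuitively, both words claim to describe the same computation, row by row. From the origin the heads can enter two diagonals of free cells. Along one they compare the two words, and along the other they compare each row with the next. Both diagonals are dead ends, but any error opens a door to a third diagonal that leads to the goal.

The first word also contains a *ruler*. A short ruler can be jumped, and a ruler that is long relative to the computation provides a route of its own. Long jumps are therefore needed only when the words describe a long and correct computation.

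## 4 From Couplings to Disjunctive Programs

We now build a simple program $\mathcal P_{\mathcal S}$ that has a binary rewriting exactly if $\mathcal S$ is bounded.

Suppose that a rewriting uses a ternary predicate $\mathit{Link}(y,y',z)$, which records a path from $y$ to $y'$ that is relevant to a candidate answer $z$. Suppose also that relevance depends only on the classes of $z$ under two equivalence relations $\sim_1$ and $\sim_2$. If $y\sim_1z$ and $y'\sim_2z$, then $y$ and $y'$ determine both classes, and the argument $z$ can be dropped. With more equivalence relations we can prescribe exactly which pairs of positions on a path determine $z$ in this way. A binary rewriting must then work its way along the path through such pairs, and this is a coupling.

### The Program

Fix $\mathcal S=(L_1,L_2,F)$. A *type* is a pair $\theta=(s,t)\in\{0,1\}^2$. Let $\Delta$ consist of the letters $\triangleright$, $\triangleleft$, the blank $\square$, and a letter $a^\theta$ for each $a\in\Sigma_1\cup\Sigma_2$ and each type $\theta$. The *keys* are the set $\{\triangleright,\triangleleft\}$ and the sets $\{a^\theta,b^\theta\}$ with $(a,b)\in F$.

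Let $I$ be the set of those one- and two-element subsets of $\Delta\setminus\{\square\}$ that are not keys. Put $\mathrm{sig}(\square)=\emptyset$, and $\mathrm{sig}(a)=\{i\in I\mid a\notin i\}$ for $a\neq\square$. Then $|I|\ge2$, $\mathrm{sig}(\triangleright)\neq\emptyset$, and for all $a,b\in\Delta$,
$$\mathrm{sig}(a)\cup\mathrm{sig}(b)=I\quad\text{iff}\quad\{a,b\}\text{ is a key.}\tag{K}$$
In particular, $\mathrm{sig}(a)\ne I$ for every $a$.

Let $W_\theta$ be the regular language obtained from the words
$$\triangleright\;a_1^\theta\dots a_p^\theta\;b_q^\theta\dots b_1^\theta\;\triangleleft\qquad(\mathbf a\in L_1,\ \mathbf b\in L_2)$$
by inserting $\square\square$ between every two consecutive letters. Choose finite automata $\mathcal A_\theta$ for these languages, with disjoint state sets. Each has a single initial state $\mathit{init}(\theta)$, which has no incoming transitions and is left only by reading $\triangleright$. Each has a single final state $\mathit{fin}(\theta)$, which has no outgoing transitions and is entered only by reading $\triangleleft$.

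**Definition 4.** The program $\mathcal P_{\mathcal S}$ has the following rules, for all $i\in I$, states $\sigma$, transitions $\delta=(\sigma,a,\sigma')$ and types $(s,t)$:

$$
\begin{aligned}
&N_i(x)\to G(x)&&(1)\\
&S_i(x,y)\wedge N_i(y)\to N_i(x),\qquad S_i(x,y)\wedge N_i(x)\to N_i(y)&&(2)\\
&\mathit{Off}(x)\to\textstyle\bigvee_{i\in I}N_i(x)&&(3)\\
&H(x,y)\wedge\mathit{Off}(y)\to\mathit{Off}(x)&&(4)\\
&T_\delta(x)\wedge\mathit{In}_\sigma(x)\to\mathit{Out}_{\sigma'}(x)\vee\mathit{Off}(x)\vee\textstyle\bigvee_{i\in\mathrm{sig}(a)}N_i(x)&&(5)\\
&E(x,y)\wedge\mathit{Out}_\sigma(x)\to\mathit{In}_\sigma(y)&&(6)\\
&\top(x)\to A_0(x)\vee A_1(x)&&(7)\\
&A_s(x)\to\mathit{In}_{\mathit{init}(s,t)}(x)&&(8)\\
&\mathit{Out}_{\mathit{fin}(s,t)}(x)\to B_t(x)&&(9)\\
&B_0(x)\wedge B_1(x)\to\bot&&(10)
\end{aligned}
$$

The predicates $S_i$, $H$, $E$ and $T_\delta$ are EDB. ◇

Rules (1)–(4) are linear and are best read backwards. If $G(c)$ is false, they force certain $N_i$-atoms and $\mathit{Off}$-atoms to be false as well. This turns instances of (5) into implications, which are chained along $E$-paths.

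To make this precise, fix a dataset $\mathcal D$. Let $\sim_i$ be the equivalence relation generated by the $S_i$-facts, and let $\equiv$ be the intersection of all $\sim_i$. We write $\mathit{Sup}_a(y,c)$ if

- $y\sim_ic$ for all $i\in\mathrm{sig}(a)$, and
- $y$ is reachable from some $c'\equiv c$ by zero or more $H$-facts.

A *$c$-trace* is a sequence $(y_1,\delta_1),\dots,(y_n,\delta_n)$ such that $\delta_1\dots\delta_n$ is a run on a word $a_1\dots a_n$, all facts $T_{\delta_j}(y_j)$ and $E(y_j,y_{j+1})$ are in $\mathcal D$, and $\mathit{Sup}_{a_j}(y_j,c)$ holds for all $j$. If the run is an accepting run of $\mathcal A_\theta$, the trace is a *$c$-wire of type $\theta$* from $y_1$ to $y_n$.

Let $\Phi_c$ be the 2-CNF, over Boolean variables $\alpha_y$ and $\beta_y$ for the individuals $y$, that has the clause
$$\alpha_u=s\;\to\;\beta_v=t$$
whenever there is a $c$-wire of type $(s,t)$ from $u$ to $v$.

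**Lemma 5.** *The set $\mathcal P_{\mathcal S}\cup\mathcal D$ is unsatisfiable iff unit propagation refutes $\mathrm{gr}(\mathcal P_{\mathcal S},\mathcal D)$. It entails an IDB fact $X(c)$ iff unit propagation refutes $\mathrm{gr}(\mathcal P_{\mathcal S},\mathcal D)\cup\{\neg X(c)\}$, or $X=G$ and $\Phi_c$ is unsatisfiable.*

### From Bounded Couplings to Binary Rewritings

Unit propagation from a negated fact is expressible in binary datalog, and so are the relations $\mathit{Sup}_a$. It remains to find the wires and to test $\Phi_c$.

For a bound $d$, we use Rule (11) whenever $\delta'$ starts in the state where $\delta$ ends. We use Rule (12) for every sequence of transitions $\delta_1,\dots,\delta_n$ with $2\le n\le 6d+2$ whose letters $a_1,\dots,a_n$ are such that $\{a_1,a_n\}$ is a key.

$$
\begin{aligned}
&T_\delta(y)\wedge E(y,y')\wedge T_{\delta'}(y')\to\mathit{Link}_{\delta,\delta'}(y,y')&&(11)\\
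&\textstyle\bigwedge_{j\le n}\mathit{Sup}_{a_j}(y_j,z)\wedge\bigwedge_{j<n}\mathit{Link}_{\delta_j,\delta_{j+1}}(y_j,y_{j+1})\to\mathit{Link}_{\delta_1,\delta_n}(y_1,y_n)&&(12)
\end{aligned}
$$

The head of (12) forgets $z$. This is safe because, by (K), $y_1$ and $y_n$ determine $z$ up to $\equiv$.

The same device follows implications in $\Phi_z$. Let $e(u,v,z)$ abbreviate $\mathit{Sup}_\triangleright(u,z)\wedge\mathit{Sup}_\triangleleft(v,z)$. In (13), $\delta$ leaves $\mathit{init}(s,t)$ and $\delta'$ enters $\mathit{fin}(s,t)$.

$$
\begin{aligned}
&\mathit{Link}_{\delta,\delta'}(u,v)\to\mathit{Imp}_{s,t}(u,v)&&(13)\\
&\mathit{Imp}_{s,t}(u,v)\wedge\mathit{Imp}_{s',1-t}(u',v)\wedge\mathit{Imp}_{1-s',t'}(u',v')\\
&\qquad\wedge e(u,v,z)\wedge e(u',v',z)\to\mathit{Imp}_{s,t'}(u,v')&&(14)\\
&\mathit{Imp}_{0,0}(u,v)\wedge\mathit{Imp}_{0,1}(u,v)\wedge\mathit{Imp}_{1,0}(u,v')\wedge\mathit{Imp}_{1,1}(u,v')\\
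&\qquad\wedge e(u,v,z)\wedge e(u,v',z)\to G(z)&&(15)
\end{aligned}
$$

**Theorem 6.** *A ternary rewriting of $\mathcal P_{\mathcal S}$, of size polynomial in that of $\mathcal P_{\mathcal S}$, can be computed from $\mathcal S$. If $\mathcal S$ is bounded, then $\mathcal P_{\mathcal S}$ has a binary rewriting.*

### From Subcubic Rewritings to Bounded Couplings

For the converse we must deal with arbitrary rewritings. Call two individuals *adjacent* in a dataset if they occur together in one of its facts.

**Lemma 7.** *Let $\Pi$ be subcubic and let $\mathcal D$ contain no constant of $\Pi$. Then no fact derived by $\Pi$ from $\mathcal D$ contains three distinct, pairwise non-adjacent individuals of $\mathcal D$.*

**Theorem 8.** *Let $\Pi$ be a subcubic rewriting of $\mathcal P_{\mathcal S}$ w.r.t. $\{G\}$ with at most $k$ variables per rule. Then $\mathcal S$ is $(k+2)$-bounded. It suffices that $\Pi$ is correct on datasets without IDB facts of $\mathcal P_{\mathcal S}$.*

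The proof takes two words without a coupling and lays them out as four $c$-wires, one of each type, between the same two individuals. Then $G(c)$ is entailed.

By Lemma 7, a derived fact can mention $c$ and one place on the wires, or two places, but not all three. If it mentions only one place, it cannot expose the inconsistency of $\Phi_c$, which lies on cycles. If it mentions two places whose letters do not form a key, it loses track of the assumption $\neg G(c)$. A derivation of $G(c)$ must therefore move from key to key, which yields a coupling.

Theorems 3, 6 and 8 together give our main result.

**Theorem 9.** *From a deterministic Turing machine $M$ one can compute a simple program $\mathcal P_M$, with a unary predicate $G$, and a ternary rewriting of $\mathcal P_M$, such that the following hold.*

1. *If $M$ halts on only finitely many inputs, then $\mathcal P_M$ has a binary rewriting.*
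2. *Otherwise, every rewriting $\Pi$ of $\mathcal P_M$ w.r.t. $\{G\}$ has $\mathrm{mat}_\Pi(m)=\Omega(m^3)$.*
3. *If $\mathcal P_M$ has a subcubic rewriting w.r.t. $\{G\}$ with at most $k$ variables per rule, then every halting computation of $M$ has fewer than $k+2$ symbols.*

## 5 Application to OWL Ontologies

Simple programs are $\mathcal{ALC}$ ontologies. Up to normalisation, they also belong to the extension $\mathrm{RL}^{\sqcup}$ of OWL 2 RL proposed by Kaminski, Nenov and Cuenca Grau (2014), and they need neither equality nor role chains.

The cubic bound of Theorem 9 is the worst that can occur. This is a consequence of known results.

**Proposition 10.** *If an $\mathcal{ALC}$ ontology has a rewriting w.r.t. a set of concept names, then it has a ternary one.*

**Corollary 11.** *The following problems are $\Sigma^0_2$-complete, both for simple programs and for $\mathcal{ALC}$ ontologies:*

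1. *Is there a binary rewriting?*
2. *Is there a rewriting $\Pi$ with $\mathrm{mat}_\Pi(m)=O(m^r)$? Here $r$ is any fixed rational with $2\le r<3$.*

*This remains true for rewritings w.r.t. a single concept name, and when a ternary rewriting is supplied with the input.*

Knowing that a binary rewriting exists does not help to find one.

**Corollary 12.** *No algorithm returns a subcubic rewriting for every simple program that has a binary one, even if it may behave arbitrarily on other inputs. For such programs, the number of variables per rule that a subcubic rewriting needs is not bounded by any computable function of the size of the program.*

### Linearisation

Call a WL program *flat* if its disjunctive predicates are at most unary and its other predicates at most binary. When the unfolding procedure of Kaminski, Nenov and Cuenca Grau succeeds on a simple program, it reaches a flat WL program. They point out that their procedure is incomplete. No other transformation can repair this.

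**Corollary 13.** *The existence of a rewriting of a simple program into a flat WL program is $\Sigma^0_2$-complete. Hence no sound procedure finds such a rewriting whenever one exists, even if it may run forever otherwise.*

## 6 Related Work

Sufficient conditions for datalog rewritability of non-Horn ontologies were given by Cuenca Grau et al. (2013) and by Kaminski, Nenov and Cuenca Grau (2014; 2016). Our encoding of unit propagation extends the rule flipping of the latter authors.

Bienvenu et al. (2014) decided datalog rewritability of instance queries by reduction to CSPs. Feier, Kuusisto and Lutz (2019) decided first-order and monadic datalog rewritability for monadic disjunctive datalog, and they handle answer variables as extra parameters of a datalog program. Theorem 9 shows that it is undecidable whether the extra argument can be saved. Mottet et al. (2021) decided datalog rewritability for MMSNP and extended the width collapse to it. Corollary 12 rules out any computable collapse for binary rewritings once there is an answer variable.

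The earlier undecidability results for rewritability that we know of concern stronger source languages: unrestricted datalog (Gaifman et al. 1993), or description logics with functional roles (Bienvenu et al. 2014; Kaminski and Cuenca Grau 2015).

Fattebert et al. (2026) compute worst-case size bounds for the relations that a given datalog program defines. Our problem ranges over all choices of auxiliary relations. Lemma 7 is the usual blow-up argument for such bounds (Atserias, Grohe and Marx 2013). The proof of Theorem 8 is a pebble-game argument in the tradition of Afrati and Cosmadakis (1989) and Kolaitis and Vardi (1995). Lemma 5 uses the decomposition familiar from q-Horn formulae (Boros, Crama and Hammer 1990).

Couplings and their diagrams of free cells come from the Fréchet distance (Eiter and Mannila 1994; Alt and Godau 1995). Bringmann (2014) built gadgets in such diagrams to prove conditional time lower bounds. We are not aware of earlier work on their boundedness over regular languages.

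## 7 Conclusion

We have shown that neither the least arity nor the least materialisation exponent of a datalog rewriting can be computed for $\mathcal{ALC}$ instance queries, although both are at most three and rewritability is decidable. A tool that promises quadratic materialisation must therefore rely on sufficient conditions such as weak linearity.

Our lower bound concerns negation-free datalog and worst-case data. We leave open whether it extends to engines with negation or aggregation, and whether some ontology has an optimal exponent strictly between two and three.

## A Proofs for Section 3

Let $\Gamma$ be an alphabet containing $\#$, let $R\subseteq\#((\Gamma\setminus\{\#\})^+\#)^+$ be regular, and let $V\subseteq\Gamma^2$. For $w=w_0\dots w_{|w|-1}\in R$, let $n(w)$ be the position of the second $\#$. Call $w\in R$ a *picture* if $(w_t,w_{t+n(w)})\in V$ whenever $t+n(w)<|w|$.

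**Lemma 14.** *From $M$ one can compute $\Gamma$, $V$ and a prefix-free $R$ such that the pictures are in bijection with the halting computations of $M$, and each picture is at least as long as its computation.*

*Proof.* A deterministic linear bounded automaton accepts exactly the halting computations of $M$. Write its configurations as rows separated by $\#$, with the state attached to the scanned cell. Each symbol of a row is a triple, giving the contents of one cell and of its two neighbours.

Let $R$ require that the triples in each row overlap correctly, that the first row is initial, and that the last row is the only accepting one. Then $R$ is prefix-free. Let $V$ relate $\#$ to itself only, and each triple to those triples whose middle entry is the next content of its cell. In a picture, $\#$ occurs exactly at the multiples of $n(w)$, so all rows have the same length. Pictures are therefore exactly the accepting runs, and there is one for each accepted input. ∎

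**The system $\mathcal S_M$.** For $w\in R$, let $\tilde w$ result from replacing each letter $\gamma$ by $(\gamma,0)(\gamma,1)\dots(\gamma,5)$. The second component is the *clock*, and positions in $\tilde w$ are numbered from $0$. Let $\hat w$ be a copy of $\tilde w$ over a disjoint alphabet in which positions $0$ and $6n(w)+4$ are *marked*. The *left* and *right skeletons* are
$$\mathsf{start}\;r_1\dots r_\ell\;\mathsf{sep}\;\hat w\;\mathsf{gate}\;\mathsf{end}\qquad\text{and}\qquad\mathsf{low}\;\mathsf{sep}'\;\mathsf{run}\;\mathsf{entry}\;\tilde w\;\mathsf{gate}'\;\mathsf{end}',$$
for $w\in R$ and $\ell\ge1$. The factor $r_1\dots r_\ell$ is the *ruler*, and the letter $r_i$ depends only on $i\bmod3$.

The languages $L_1$ and $L_2$ arise from the left and right skeletons by replacing each occurrence of a letter outside the ruler with a *block* of one or more copies. Both are regular. We call left letters *columns* and right letters *rows*. The relation $F$ contains exactly these pairs:

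- **(F1)** $\mathsf{end}$ with every row, and every column with $\mathsf{end}'$.
- **(F2)** Every column outside the ruler with $\mathsf{low}$.
- **(F3)** $\mathsf{start}$ with $\mathsf{sep}'$, every column except $\mathsf{gate}$ with $\mathsf{run}$, and marked columns with $\mathsf{entry}$.
- **(F4)** $r_i$ with the $j$-th letter of $\mathsf{entry}\;\tilde w\;\mathsf{gate}'$, counting from $1$, if $i\equiv j\pmod3$. The letter determines $j\bmod3$.
- **(F5)** Column $(\gamma,\kappa)$ with row $(\gamma',\kappa')$ if $\kappa-\kappa'$ is even.
- **(F6)** The *doors*: column $(\gamma,1)$ with row $(\gamma',0)$ if $\gamma\ne\gamma'$, and column $(\gamma,4)$ with row $(\gamma',1)$ if $(\gamma',\gamma)\notin V$.
- **(F7)** Columns with clock $1$ with $\mathsf{gate}'$, and $\mathsf{gate}$ with rows with clock $3$.

We write $\langle x,y\rangle$ for the skeleton cell given by positions $x$ and $y$ of the two clocked factors.

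**Proof of Theorem 3(1).** By Lemma 14, all pictures have length at most some $\lambda$. Take two words whose skeletons are built from $(w,\ell)$ and $w'$. A $1$-coupling of the skeletons gives a $1$-coupling of the words: on entering a pair of blocks, move to the last position of both.

By (F2) and (F3), we can reach row $\mathsf{run}$ in column $\mathsf{start}$ and move along it. Through row $\mathsf{entry}$ we reach $\langle0,0\rangle$ and $\langle6n+4,0\rangle$, where $n=n(w)$. By (F5), we then reach all cells of the diagonals $x-y=0$ and $x-y=6n+4$.

From any cell with $x-y\equiv2\pmod6$ we can finish. Follow its diagonal until $x$ or $y$ is a last position, which has clock $5$. If $y$ is last, then $x$ has clock $1$, and we cross $\mathsf{gate}'$ into row $\mathsf{end}'$. If $x$ is last, then $y$ has clock $3$, and we cross $\mathsf{gate}$ into column $\mathsf{end}$. Now (F1) leads to the goal.

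There are four cases.

- *$w\ne w'$.* As $R$ is prefix-free, $w_t\ne w'_t$ for some common position $t$. Go from $\langle6t,6t\rangle$ through the door $\langle6t+1,6t\rangle$ to $\langle6t+2,6t\rangle$, and finish.
- *$w=w'$ is not a picture.* Then $(w_t,w_{t+n})\notin V$ for some $t$. With $x=6(t+n)+4$, go from $\langle x,6t\rangle$ through the door $\langle x,6t+1\rangle$ to $\langle x,6t+2\rangle$, and finish.
- *$w=w'$ is a picture and $\ell\ge6|w|+2$.* From $(r_1,\mathsf{run})$, visit the cells of (F4) with $i=j=1,\dots,6|w|+2$, and enter row $\mathsf{end}'$.
- *$w=w'$ is a picture and $\ell<6|w|+2$.* Move along row $\mathsf{low}$ to column $\mathsf{end}$, crossing the ruler with a single $(\ell+1)$-step.

Hence $\mathcal S_M$ is $(6\lambda+2)$-bounded. ∎

**Proof of Theorem 3(2).** Suppose that some halting computation has at least $d$ symbols. Then there is a picture $w$ with $|w|\ge d$; let $n=n(w)$. Build both words from $w$, with $\ell=d$ and all blocks of length $d$. A $d$-step cannot skip a block or the whole ruler. If we treat the ruler as one column, a $d$-coupling therefore advances by at most one column and one row of the skeletons at a time. We determine where it can go.

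It begins in $(\mathsf{start},\mathsf{low})$. The ruler is not free in rows $\mathsf{low}$ and $\mathsf{sep}'$, so the coupling stays in column $\mathsf{start}$ until it enters row $\mathsf{run}$. In that row it cannot enter column $\mathsf{gate}$. It must thus enter row $\mathsf{entry}$, either in the ruler or in a marked column.

Suppose that it does so in the ruler. Whenever it is at $r_i$ in the $j$-th row of (F4), we have $i\ge j$, since advancing one row changes $i\bmod3$. So $j\le d<6|w|+2$, and row $\mathsf{gate}'$ is not reached. The coupling cannot leave the ruler either, because column $\mathsf{sep}$ is not free in any row from $\mathsf{entry}$ to $\mathsf{gate}'$.

Suppose that it does so in a marked column. Since $\langle1,0\rangle$ and $\langle6n+5,0\rangle$ are not free, it continues to $\langle0,0\rangle$ or $\langle6n+4,0\rangle$. A cell next to one of the two diagonals has odd $x-y$, so it is free only if it is a door. The candidates are $\langle6t+1,6t\rangle$ and $\langle6(t+n)+4,6t+1\rangle$. Neither is free, because both words come from the same picture. The coupling therefore stays on its diagonal.

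The first diagonal ends with both positions last and both clocks $5$. The second ends with $x$ last and $y$ of clock $1$. By (F7), no further step into column $\mathsf{gate}$ or row $\mathsf{gate}'$ reaches a free cell. Hence there is no $d$-coupling. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 5

Unit propagation is sound. Next, take a model of $\mathcal P_{\mathcal S}\cup\mathcal D$ in which $G(c)$ is false. By (1)–(4), $\mathit{Sup}_a(y,c)$ implies that $\mathit{Off}(y)$ and all $N_i(y)$ with $i\in\mathrm{sig}(a)$ are false. By (5), (6), (8) and (9), a $c$-wire of type $(s,t)$ from $u$ to $v$ then makes $A_s(u)$ imply $B_t(v)$.

Let $\alpha_y$ be some $s$ for which $A_s(y)$ holds, using (7). Let $\beta_y$ be the $t$ for which $B_t(y)$ holds, if there is one; it is unique by (10). Any such assignment satisfies $\Phi_c$. This proves both "if" directions.

For the converses, run unit propagation with or without the assumption $\neg X(c)$, and suppose that it ends in a consistent partial assignment $\pi$. If the assumption is $\neg G(c)$, suppose also that $\Phi_c$ is satisfiable. We extend $\pi$ to a model. Every clause not satisfied by $\pi$ has at least two unassigned literals.

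Call $G$, $\mathit{Off}$ and the $N_i$ *control* predicates, and make all unassigned control atoms true. Instances of (1)–(4) contain only control atoms and one negative literal, so they are now satisfied. Call an instance of (5) *active* if $\pi$ falsifies all its control atoms. Inactive instances are now satisfied too.

Let $\Psi$ consist of the active instances of (5), without their control atoms, and all instances of (6)–(10). Each clause of $\Psi$ has two literals, so it is either satisfied or untouched by $\pi$. It therefore suffices to find some assignment satisfying $\Psi$ and to use it on the atoms that are still unassigned.

Choose a bit $\alpha_y$ for each individual $y$. Make the atoms $A_{\alpha_y}(y)$ true, and close under the active instances of (5) and under (6), (8) and (9). Only (10) can fail. Note that $\pi$ derives negative control literals only by reading (1)–(4) backwards.

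- *The assumption is $\neg G(c)$.* By induction, $\pi$ falsifies $N_i(y)$ only if $y\sim_ic$, and $\mathit{Off}(y)$ only if $y$ is $H$-reachable from some $c'\equiv c$. So $B_t(v)$ enters the closure only through a $c$-wire of type $(\alpha_u,t)$ from some $u$ to $v$. Take $\alpha$ from a solution $(\alpha,\beta)$ of $\Phi_c$. Then $t=\beta_v$, and (10) holds.
- *There is a different assumption, or none.* From $\neg\mathit{Off}(c)$ no literal $\neg N_i(y)$ follows. From $\neg N_i(c)$ no literal $\neg\mathit{Off}(y)$ follows, as $|I|\ge2$. In the other cases no negative control literal follows at all. Since $\mathrm{sig}(\triangleright)\ne\emptyset$, no instance of (5) reading $\triangleright$ is active, so the closure contains no $B_t$-atom. ∎

### B.2 Proof of Theorem 6

*Unit propagation.* For unary IDB predicates $X$ and $Y$, introduce binary predicates $Y^{+X}$ and $Y^{-X}$. They hold of $(y,z)$ if propagation from $\neg X(z)$ makes $Y(y)$ true or false, respectively. We use the rules
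$$\top(z)\to X^{-X}(z,z),\qquad Y(y)\wedge\top(z)\to Y^{+X}(y,z),\qquad Y^{+X}(y,z)\wedge Y^{-X}(y,z)\to X(z).$$
For each rule of $\mathcal P_{\mathcal S}$ and each IDB literal of its clause, we add a rule that derives this literal from $\top(z)$, the EDB atoms and the falsity of the other literals. A copy of these rules without $z$ and without an assumption derives $\bot$ on a conflict. Feeding derived facts $X(z)$ back into the propagation is sound, since they are entailed.

The relations $\sim_i$, $\equiv$, $H$-reachability and $\mathit{Sup}_a$ have evident binary datalog definitions. By Lemma 5, it remains to show that (11)–(15) derive $G(c)$ iff $\Phi_c$ is unsatisfiable.

*Soundness.* If $c\equiv c'$, then $c$-traces and $c'$-traces coincide, and $\Phi_c=\Phi_{c'}$. By (K), we also have:

(∗) If $\{a,b\}$ is a key and $\mathit{Sup}_a(y,z)\wedge\mathit{Sup}_b(y',z)$ holds for both $z=c$ and $z=c'$, then $c\equiv c'$.

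We claim that derived facts have the following meaning.

- If $\mathit{Link}_{\delta,\delta'}(y,y')$ is derived, where $\delta,\delta'$ read $a,b$, then for every $c$ with $\mathit{Sup}_a(y,c)$ and $\mathit{Sup}_b(y',c)$ there is a $c$-trace from $(y,\delta)$ to $(y',\delta')$.
- If $\mathit{Imp}_{s,t}(u,v)$ is derived, then for every $c$ with $e(u,v,c)$ we have $\Phi_c\models(\alpha_u=s\to\beta_v=t)$.

We use induction on derivations. Rules (11) and (13) are immediate. If (12) fires with $z=c'$, the induction hypothesis gives $c'$-traces, which we concatenate. By (∗), the result is a $c$-trace for every relevant $c$. If (14) fires with $z=c'$, then $\Phi_{c'}$ entails the chain of implications
$$\alpha_u=s\;\Rightarrow\;\beta_v=t\;\Rightarrow\;\alpha_{u'}=1-s'\;\Rightarrow\;\beta_{v'}=t',$$
and (∗) applies again. Finally, if (15) derives $G(c)$, then $\Phi_c$ excludes both values of $\alpha_u$.

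*Completeness.* Let $\mathcal S$ be $d$-bounded. Take a $c$-wire, with underlying words $\mathbf a$ and $\mathbf b$, and a $d$-coupling of these words. Each cell $(i,j)$ of the coupling, other than $(p+1,q+1)$, selects the wire positions of $a_i$ and $b_j$, where $a_0=\triangleright$ and $b_0=\triangleleft$. The letters at these positions form a key.

We derive $\mathit{Link}$ for these pairs of positions, last cell first. The last pair spans at most $6d$ positions, so (11) and (12) apply. Any other pair is joined to the next one by at most $3d$ edges on each side, so (12) applies with $n\le6d+2$. At the cell $(0,0)$ we obtain $\mathit{Link}$ for the whole wire, and (13) yields the $\mathit{Imp}$-fact for its clause.

If $\Phi_c$ is unsatisfiable, some strongly connected component of its implication graph contains a literal and its complement (Aspvall, Plass and Tarjan 1979). That component is closed under complementation, and edges alternate between $\alpha$-literals and $\beta$-literals. So it contains both literals of some $\alpha_u$.

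For each $s$, take a path from $\alpha_u=s$ to $\alpha_u=1-s$, and let $\beta_v=t$ be its last literal but one. The last edge is the contrapositive of a clause, which gives $\mathit{Imp}_{s,1-t}(u,v)$. The rest of the path gives $\mathit{Imp}_{s,t}(u,v)$ by (14). Now (15) derives $G(c)$.

*The ternary rewriting.* Give $\mathit{Link}$ and $\mathit{Imp}$ the third argument $z$, add $\top(z)$ to the body of (11), and use (12) for all sequences with $n=3$, with no condition on their letters. Soundness no longer needs (∗), and every wire is found one edge at a time. The size is polynomial. ∎

### B.3 Proof of Lemma 7

Suppose that a derived fact contains three such individuals. Choose $n$ fresh names for each, and take the union of the $n^3$ renamed copies of $\mathcal D$. Every fact of $\mathcal D$ mentions at most one of the three individuals, so the union has at most $n|\mathcal D|$ facts. From it, $\Pi$ derives $n^3$ distinct copies of the given fact. Thus $\mathrm{mat}_\Pi(m)=\Omega(m^3)$. ∎

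### B.4 Proof of Theorem 8

Let $d=k+2$. Suppose that $\mathbf a=a_1\dots a_p\in L_1$ and $\mathbf b=b_1\dots b_q\in L_2$ have no $d$-coupling.

**The dataset.** We build $\mathcal D$ from individuals that do not occur in $\Pi$. It contains two *junctions* $u$ and $v$, and four internally disjoint $E$-paths from $u$ to $v$, one for each type. We call these paths *wires*. The wire of type $\theta$ carries the $T_\delta$-facts of one accepting run of $\mathcal A_\theta$ on the word built from $\mathbf a$ and $\mathbf b$.

The vertices of the wires form the *rim*, and those other than the junctions are *inner*. Each rim vertex has one letter. The *owner* $\hat y$ of a rim vertex $y$ is the unique rim vertex with a non-blank letter that is equal or adjacent to $y$.

There is one further individual $c$, joined to each rim vertex $y$ by *spokes*. If $y$ has letter $a$, there is a spoke $H(c,z),H(z,y)$ and, for each $i\in\mathrm{sig}(a)$, a spoke $S_i(c,z),S_i(z,y)$. Each spoke has its own *midpoint* $z$. The *foot* of such a midpoint, and of $y$ itself, is $y$.

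All four wires are $c$-wires. Hence $\Phi_c$ is unsatisfiable, and $G(c)$ is entailed.

Call a set $U$ of individuals *thin* if it has no three pairwise non-adjacent elements. Call it *complete* if, for each $i\in I$, it contains some $y\sim_ic$. Let $U^\circ$ be the set of rim vertices in $U$.

**Lemma 15.** *If $U$ is thin and complete, then $U^\circ$ is either a clique, or the union of two cliques containing vertices whose letters form a key.*

*Proof.* Suppose that $y,y'\in U^\circ$ are distinct and non-adjacent. Every element of $U$ is equal or adjacent to one of them.

Let $z\in U$ be equal or adjacent to $y$, with $z\sim_ic$. Then either $z=\hat y$, or $z$ is a midpoint with foot $y=\hat y$. In both cases $\hat y\in U$, and $i\in\mathrm{sig}(a)$ for the letter $a$ of $\hat y$. The same holds for $y'$.

By completeness and (K), the letters of $\hat y$ and $\hat y'$ form a key. As no single letter has $\mathrm{sig}(a)=I$, both owners lie in $U$. Their distance on the rim is at least three, so every element of $U$ is equal or adjacent to one of them. Two rim neighbours of one owner would, with the other owner, violate thinness. ∎

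**Arcs.** A wire vertex is *left with index $i$* if its owner carries $a_i$, and *right with index $j$* if its owner carries $b_j$. Again $a_0=\triangleright$ and $b_0=\triangleleft$.

Let $Y$ be the set of cells that are free or equal to $(0,0)$, and from which $(p+1,q+1)$ can be reached by $d$-steps through free cells. By assumption, $(0,0)\notin Y$.

In each wire, draw an *arc* from every vertex to its successor. For each $(i,j)\in Y$, also draw an arc from every left vertex with index $i$ to every right vertex with index $j$. A *chain* is a path of arcs within one wire. All arcs point towards $v$.

**Lemma 16.** *Suppose that a chain of at most $d$ arcs leads from a left vertex with index $i$ to a right vertex with index $j$, where $(i,j)$ is free or $(0,0)$. Then $(i,j)\in Y$.*

*Proof.* Exactly one arc of the chain leads from left to right, say from index $i'$ to index $j'$. The other arcs lead to successors, so $i'-i$ and $j'-j$ lie between $0$ and $d-1$. Either $(i',j')\in Y$, or $(i',j')=(p,q)$. So one $d$-step leads from $(i,j)$ into $Y$ or to $(p+1,q+1)$. ∎

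**Valuations.** Let $W$ be a set of rim vertices containing both junctions. A *valuation* of $W$ assigns a bit $\alpha$ to $u$, a bit $\beta$ to $v$, and a bit to each inner vertex of $W$, called its *value*. In the wire of type $(s,t)$, the value of $u$ is $1$ iff $\alpha=s$, and the value of $v$ is $1$ iff $\beta=t$. The valuation is *admissible* if no arc between vertices of $W$ leads from value $1$ to value $0$.

**Lemma 17.** *Let $W'$ be a set of at most $d$ rim vertices containing both junctions. Then $W'$ has an admissible valuation. Moreover, let $U$ be thin and complete, let $U^\circ\subseteq W\cap W'$, and let $f$ be an admissible valuation of $W$. Then $W'$ has an admissible valuation that agrees with $f$ on $U^\circ$.*

*Proof.* The first claim is the case $U^\circ=\emptyset$ of the following argument, in which $f$ is not used.

If $U^\circ$ contains a junction, let $Z=U^\circ\cup\{u,v\}$. By Lemma 15, $Z$ then consists of the junctions and at most one neighbour of each. Otherwise let $Z=U^\circ$, which by Lemma 15 lies within one wire. Assign bits to $Z$ according to $f$. We claim:

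(†) No chain within $W'$ leads from a vertex of $Z$ with value $1$ to one with value $0$.

Consider a chain within $W'$ from $y\in Z$ to another vertex $y'\in Z$. If they are adjacent, then $(y,y')$ is an arc. If not, Lemma 15 shows that $y$ is left with an index $i$ and $y'$ is right with an index $j$, where $(i,j)$ is free or $(0,0)$. By Lemma 16, $(y,y')$ is again an arc. So (†) follows from the admissibility of $f$.

If $Z$ contains no junction, let $(s,t)$ be the type of a wire containing $Z$. Put $\alpha=1-s$ and $\beta=t$, and add the junctions to $Z$. In that wire $u$ has value $0$ and $v$ has value $1$, so (†) persists there. It holds in the other wires because, by Lemma 16, no chain within $W'$ leads from $u$ to $v$.

Finally, give a vertex of $W'\setminus Z$ the value $1$ iff a chain within $W'$ leads to it from a vertex of $Z$ with value $1$. By (†), this valuation is admissible. ∎

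**Local models.** For an admissible valuation $f$ of $W$, define a truth assignment $\mu_f$ to the IDB facts about $W$ and about the individuals outside the rim. For the control predicates:

- $G$ is false exactly at $c$.
- $N_i$ is false exactly on the $\sim_i$-class of $c$.
- $\mathit{Off}$ is false exactly on the individuals that are $H$-reachable from $c$.

By *default*, $A_0$, $A_1$ and all $\mathit{In}_\sigma$ are true, while $B_0$, $B_1$ and all $\mathit{Out}_\sigma$ are false. There are two exceptions:

- $A_s(u)$ holds iff $\alpha=s$, and $B_t(v)$ holds iff $\beta=t$.
- If $y\in W$ carries the transition $(\sigma,a,\sigma')$ in some wire, then $\mathit{In}_\sigma(y)$ and $\mathit{Out}_{\sigma'}(y)$ both take the value of $y$ in that wire.

Then $\mu_f$ satisfies every clause of $\mathrm{gr}(\mathcal P_{\mathcal S},\mathcal D)$ on which it is defined. This is immediate for (1), (2), (4) and (7)–(10). Rule (3) holds because only $c$ falsifies all $N_i$. Rule (5) holds because its $\mathit{In}$-atom and $\mathit{Out}$-atom agree. Rule (6) holds by admissibility for the state that the run takes along the edge, and by the defaults for all other states.

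**Lemma 18.** *Suppose that $U$ is not complete, that $W$ contains the feet of all elements of $U$, and that $f$ is an admissible valuation of $W$. Then some model of $\mathcal P_{\mathcal S}\cup\mathcal D$ agrees with $\mu_f$ on $U$.*

*Proof.* Choose $i$ such that $U$ misses the $\sim_i$-class of $c$. In particular, $c\notin U$. Change $\mu_f$ as follows:

- Make $N_i$ and $G$ true everywhere. For $j\ne i$, let $N_j$ be false exactly on the $\sim_j$-class of $c$.
- Make $\mathit{Off}$ false exactly on the individuals that are $H$-reachable from an element of $U$ at which it was false.
- Give the rim vertices outside $W$ the default values.

Nothing changes on $U$. Rules (1)–(4) and (7)–(10) clearly hold. Rule (5) holds on $W$ as before, and at the other rim vertices because $\mathit{Off}$ is true there. Rule (6) holds within $W$ as before, and on all other edges by the defaults. ∎

**Conclusion of the proof.** By Lemmas 17 and 18 with $U=\emptyset$, the set $\mathcal P_{\mathcal S}\cup\mathcal D$ is satisfiable. Hence there is a derivation tree of $G(c)$ from $\Pi\cup\mathcal D$.

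For a node $\nu$ that applies a rule, let $X_\nu$ be the set of individuals of $\mathcal D$ in its rule instance, and $U_\nu$ the set of those in the derived fact. Then $|X_\nu|\le k$, and $U_\nu$ is thin by Lemma 7. Let $W_\nu$ consist of the junctions and the feet of the elements of $X_\nu\setminus\{c\}$, so that $|W_\nu|\le d$.

Working downwards, we attach to each such node either a model of $\mathcal P_{\mathcal S}\cup\mathcal D$, or $\mu_f$ for an admissible valuation $f$ of $W_\nu$. The root receives some $\mu_f$, by Lemma 17. If the parent of $\nu$ has a model, $\nu$ inherits it. Otherwise we apply Lemma 17 if $U_\nu$ is complete, and Lemma 18 if it is not. In every case, the assignments at $\nu$ and at its parent agree on $U_\nu$.

Now unfold the derivation. Make a separate copy of $X_\nu$ for each node $\nu$, and identify the copies of each element of $U_\nu$ at $\nu$ and at its parent. Let $\mathcal D'$ consist of the copies of the facts of $\mathcal D$ used as premises, and let $c'$ be the root's copy of $c$. The same tree derives $G(c')$ from $\Pi\cup\mathcal D'$, and $\mathcal D'$ has no IDB facts of $\mathcal P_{\mathcal S}$.

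Each individual of $\mathcal D'$ inherits well-defined truth values from the nodes it belongs to. A clause of $\mathrm{gr}(\mathcal P_{\mathcal S},\mathcal D')$ concerns one individual or one binary fact. It is therefore a copy of a clause of $\mathrm{gr}(\mathcal P_{\mathcal S},\mathcal D)$ over a single set $X_\nu$, and so it is satisfied. We have obtained a model of $\mathcal P_{\mathcal S}\cup\mathcal D'$ in which $G(c')$ is false. This contradicts the correctness of $\Pi$. ∎

### B.5 Proof of Theorem 9

Let $\mathcal P_M=\mathcal P_{\mathcal S_M}$. Theorem 6 gives the ternary rewriting and, with Theorem 3(1), the first claim. Theorems 8 and 3(2) give the third claim. The second follows from the third, because a machine that halts on infinitely many inputs has arbitrarily long halting computations. ∎

## C Proofs for Section 5

**Proof of Proposition 10.** We use two published results.

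- *Bienvenu et al. (2014).* For an $\mathcal{ALC}$ ontology and a concept name $A$, there are finitely many finite structures $\mathfrak B_j$ with elements $b_j$ such that $A(c)$ is entailed over $\mathcal D$ iff, for all $j$, no homomorphism $\mathcal D\to\mathfrak B_j$ maps $c$ to $b_j$. They can be chosen so that the query is definable in datalog iff the complement of each $\mathrm{CSP}(\mathfrak B_j,\{b_j\})$ is, where $\{b_j\}$ interprets a fresh unary predicate. Satisfiability is likewise the CSP of a finite structure.
- *Kozik (2016).* If the complement of a finite-template CSP is definable in datalog, then singleton arc consistency refutes all of its unsatisfiable instances.

Constants in a given rewriting can be compiled into predicate names, so both results apply. Singleton arc consistency is a datalog program with at most binary IDB predicates: one argument is the variable being tested, and the other is the variable reached by propagation.

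Take this program for each $j$. Add an argument $z$ to all its IDB predicates, and interpret the fresh unary predicate as $\{z\}$ by unifying variables. Derive $A(z)$ when all the programs refute. Do this for every required concept name, and add the binary program for unsatisfiability. ∎

**Proof of Corollary 11.** Each problem asks whether there is a program, and in the second case a constant factor, such that a decidable condition holds for all datasets. So both are in $\Sigma^0_2$. The set of machines that halt on only finitely many inputs is $\Sigma^0_2$-complete (Soare 1987). Theorem 9(1,2) reduces it to all the stated variants. ∎

**Proof of Corollary 12.** Given a machine, modify it so that it diverges on all nonempty inputs, and call the result $M$. By Theorem 9(1), $\mathcal P_M$ has a binary rewriting. Either an algorithm or a computable bound as in the statement would let us compute a number $k$ to which Theorem 9(3) applies. We could then decide whether the given machine halts on the empty input. ∎

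**Proof of Corollary 13.** Every binary datalog program is a flat WL program. Conversely, Kaminski, Nenov and Cuenca Grau (2014) prove that every WL program has a datalog rewriting whose only fresh predicates are predicates $P^Q$, for disjunctive $P$ and $Q$, of arity $\mathrm{ar}(P)+\mathrm{ar}(Q)$. For a flat program this rewriting is binary. So a flat WL rewriting exists iff a binary rewriting exists, and Corollary 11 applies. A sound and complete procedure would make this $\Sigma^0_2$-complete set recursively enumerable, which is impossible. ∎
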